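# Sharp Rates for the Amplification of Numerical Error by SGD Far Below the CFL Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. found that last-bit perturbations of stochastic gradient descent (SGD) grow even when all random seeds are fixed. They traced this to violations of a Courant–Friedrichs–Lewy (CFL) condition on the learning rate $\eta$. We determine how much of the growth can be removed by lowering $\eta$. We study the long-run exponential rate $\lambda$, per step, at which one perturbation grows under constant-step SGD. Batches are drawn independently, and their gradients and Hessians are bounded on the region visited.

If the loss is bounded below with a Lipschitz Hessian, and the gradient noise is nondegenerate, then $\lambda\le O(\eta^{4/3})$. If the loss is star-convex with modulus $\alpha\ge0$ and has a Lipschitz derivative of order $k-1$, where $k\in\{3,4\}$, then $\lambda\le-\alpha\eta+O(\eta^{2-2/k})$. We construct fixed problems showing that these orders are sharp. In particular, one quartic polynomial has $\lambda=\Theta(\eta^{3/2})$ at every small learning rate. Adding a small weight decay $\alpha$ puts the onset of amplification at $\eta=\Theta(\alpha^2)$, far below the CFL limit. The rate $\Theta(\eta^{3/2})$ also occurs in the one-layer convolutional network of Sun et al., for a constructed list of batches and a ball of initial kernels.

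## 1 Introduction

Two training runs with the same data, initialization and batch order can produce different networks. Sun et al. (2024) showed that changing the last floating point bit of the updates is enough. In their experiments it causes about as much variation in test accuracy as redrawing the batches.

Their explanation comes from numerical partial differential equations (PDEs). Gradient descent discretizes a PDE, and the discretization is linearly stable under an upper bound on the learning rate and a lower bound on the weight decay. Outside these bounds, errors grow until the nonlinearity restrains them. In support of this, they report that a small enough learning rate removes the growth.

Their experiments on large networks use SGD, while their analysis treats deterministic descent. In this paper we ask how small a learning rate SGD needs, and how much growth can remain as the learning rate tends to zero. The answers differ from those of linear analysis. A smaller learning rate brings the iterates closer to a minimizer, but the loss may look the same, and be just as nonconvex, at every scale around that minimizer.

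We make four contributions, in the setting of Section 3. **1.** For losses with a Lipschitz Hessian and nondegenerate gradient noise, we improve the standard $O(\eta)$ bound on the amplification rate to $O(\eta^{4/3})$. No convexity is assumed. **2.** For star-convex losses with modulus $\alpha\in(0,1]$, we show that errors decay when $\eta\le c\alpha^3$ if the Hessian is Lipschitz, and when $\eta\le c\alpha^2$ if the third derivative is Lipschitz. **3.** We prove matching lower bounds for these rates and thresholds, using losses that do not depend on $\eta$. In our polynomial example, any perturbation grows to the same order of size as the effect of redrawing the batches. **4.** We realize this behavior near a local minimizer of the one-layer convolutional neural network (CNN) of Sun et al.

So for SGD, no condition of the form "learning rate times sharpness is small" can rule out the amplification of numerical error. The conditions that do work involve higher derivatives of the loss and the size of the gradient noise.

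## 2 Related Work

Sensitivity to single-bit changes was also reported by Summers and Dinneen (2021). Herrmann et al. (2022) linked local divergence of SGD trajectories to negative Hessian eigenvalues, which is the mechanism in our examples. The standard bound for smooth nonconvex losses allows expansion by $1+O(\eta)$ per step (Hardt et al., 2016). Its tightness for algorithmic stability is studied by Zhang et al. (2021).

The closest result to our general upper bound is that of Fang et al. (2019). Under a Lipschitz Hessian and dispersive noise, they show that SGD outputs a point whose negative curvature is of order $\eta^{1/3}$, up to logarithms. We bound the average over the whole trajectory, without logarithms. Our proof uses the Moreau envelope technique of Davis and Drusvyatskiy (2019), with a variable coefficient and a cubic term as in Nesterov and Polyak (2006).

**Large learning rates**: The Edge of Stability (Cohen et al., 2021; Litman, 2026) concerns steps comparable to the inverse sharpness. Results on cycles and chaos in gradient descent also use steps at least this large (Kong and Tao, 2020; Meng et al., 2024; Liang and Montúfar, 2025). In our examples, learning rate times sharpness tends to zero.

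**Stochastic flows**: Flandoli et al. (2017) give conditions under which a common noise synchronizes solutions. Vorkastner (2016) shows that this can fail for degenerate additive noise. Isotropic flows driven by random gradient fields are known to expand in high dimension (Le Jan, 1985; Baxendale and Harris, 1986; see Raimond, 1999, for spheres), and our Lemma C.1 is a computation of that kind. Our construction turns such a flow into a homogeneous polynomial loss whose expansion survives discretization. Scaling limits of SGD at flat minima are studied by Zhang et al. (2026).

## 3 Background: SGD, Error Amplification, and Scaling

### 3.1 The Amplification Rate

Let $\ell_B:\mathbb R^d\to\mathbb R$ be finitely many $C^2$ batch losses, including any weight decay. SGD draws independent, identically distributed batches $B_n$ and sets
$$\theta_{n+1}=\theta_n-\eta\nabla\ell_{B_n}(\theta_n).$$
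The training loss is $L=\mathbb E\,\ell_B$.

We model a numerical error as one perturbation of the weights, followed by exact arithmetic on the same batches. With $J_N=\partial\theta_N/\partial\theta_0$, the *amplification rate* is
$$\lambda=\limsup_{N\to\infty}\frac1N\,\mathbb E\log\|J_N\|.$$
For a linear scheme, $\lambda$ is the logarithm of the largest modulus of the Von Neumann amplifier.

We use the following assumptions.

- **(A)** $L$ is bounded below. Every update maps a set $\Omega\ni\theta_0$ into itself. On $\Omega$ we have $|\nabla\ell_B|\le G$ and $\|\nabla^2\ell_B\|\le G$, and $\eta G\le1/2$.
- **(S$_k$)** The derivative of $L$ of order $k-1$ is $\rho$-Lipschitz on $\mathbb R^d$.
- **(N)** The covariance of $\nabla\ell_B(\theta)$ is at least $\sigma^2I$ on $\Omega$, with $\sigma>0$.
- **(C$_\alpha$)** $L$ is star-convex with modulus $\alpha\ge0$. That is, for some minimizer $\theta^*$ and all $\theta$,
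$$\nabla L(\theta)\cdot(\theta-\theta^*)\ge L(\theta)-L(\theta^*)+\tfrac\alpha2|\theta-\theta^*|^2 .$$

Under (A), the CFL condition $\eta\|\nabla^2\ell_B\|<2$ holds for every batch at every iterate.

### 3.2 Illustration on Homogeneous Losses

Suppose $\ell_B(\theta)=f(\theta)+\zeta_B\cdot\theta$, where $f$ is homogeneous of degree $k$ and $\zeta_B$ has mean zero and covariance $\Sigma$. In the variable $x=\eta^{-1/k}\theta$, SGD reads
$$x_{n+1}=x_n-h\nabla f(x_n)-\sqrt h\,\zeta_{B_n},\qquad h=\eta^{2-2/k}.$$
This is an Euler scheme for the diffusion $dx=-\nabla f\,dt+\Sigma^{1/2}dW$, which does not depend on $\eta$. Lowering the learning rate only refines the time step. If the diffusion amplifies perturbations, we therefore expect a positive rate of order $\eta^{2-2/k}$ for all small $\eta$. The next two sections show that this is the worst case and that it occurs.

## 4 Stability Analysis of SGD at Small Learning Rates

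Let $\mu(\theta)$ be the smallest eigenvalue of $\nabla^2L(\theta)$. Our first result allows any arrangement of saddles and local minima (see Appendix B.3 for the proof).

**Theorem 4.1 (General Upper Bound).** *Assume (A), (S$_3$) and (N). There are $C,\eta_0>0$, depending only on $G,\rho,\sigma$, such that for $\eta\le\eta_0$,*
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\max\{-\mu(\theta_n),0\}\le C\eta^{1/3}\qquad\text{and}\qquad\lambda\le C\eta^{4/3}.$$

The reason is that noise ejects the iterates from regions of stronger negative curvature. Each ejection lowers an envelope of the loss, and noise can raise that envelope only slowly.

Star-convexity gives a condition for errors to decay (see Appendix B.2).

**Theorem 4.2 (Stability Condition for SGD).** *Let $k\in\{3,4\}$, and assume (A), (S$_k$) and (C$_\alpha$). Then*
$$\lambda\le-\alpha\eta+(G^2+\rho)\,\eta^{2-2/k}+\tfrac12G^2\eta^2 .$$
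*In particular, if $0<\alpha\le1$, then $\lambda<0$ for $\eta\le c\,\alpha^{k/(k-2)}$, where $c>0$ depends only on $G$ and $\rho$.*

This is far more restrictive than the CFL condition. We show next that the restriction is needed.

## 5 Losses That Amplify Errors at Every Small Learning Rate

### 5.1 Matching Lower Bounds

The following theorem is proved in Appendix D.

**Theorem 5.1 (Sharpness of the Rates and Thresholds).** *For each $k\in\{3,4\}$ there are a function $f_k$ on some $\mathbb R^d$, a finitely supported random vector $\zeta$ of mean zero, a ball $\Omega$, and constants $c,\eta_0>0$ with the following properties. For all $\alpha\in[0,1]$, $\eta\in(0,\eta_0]$ and $\theta_0\in\Omega$, the batch losses*
$$\ell_\zeta(\theta)=f_k(\theta)+\zeta\cdot\theta+\tfrac\alpha2|\theta|^2\tag{1}$$
*satisfy (A), (S$_k$), (N) and (C$_\alpha$), with $G,\rho,\sigma$ independent of $\alpha$ and $\eta$. Moreover,*
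$$\lambda\ge c\,\eta^{2-2/k}\qquad\text{whenever}\qquad\alpha\le c\,\eta^{1-2/k}.$$
*One can take $f_4$ to be a homogeneous quartic polynomial on $\mathbb R^{230}$.*

Together with Section 4, this gives the following worst-case orders under (A), for small $\eta$ and $\alpha$.

| Assumptions | Largest rate $\lambda$ | Largest learning rate that guarantees $\lambda<0$ under (C$_\alpha$) |
|---|---|---|
| (S$_3$), with (N) or (C$_0$) | $\Theta(\eta^{4/3})$ | $\Theta(\alpha^3)$ |
| (S$_4$), with (C$_0$) | $\Theta(\eta^{3/2})$ | $\Theta(\alpha^2)$ |

Since $f_4$ is a polynomial, further smoothness cannot improve the second row.

The rate $\lambda$ concerns infinitesimal perturbations. For finite ones we have the following (see Appendix D.2).

**Theorem 5.2 (Numerical Error Versus Batch Selection).** *In Theorem 5.1 take $k=4$, $\eta\le\eta_0$ and $\alpha\le c\sqrt\eta$. There are constants $c',C>0$, independent of $\eta$ and $\alpha$, such that the following holds. Let two runs use the same batches and start at points of $\Omega$ with $|\theta_0-\theta_0'|\ge2^{-s}$, where $s\ge1$. Then*
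$$\frac1N\sum_{n<N}\mathbb E|\theta_n-\theta_n'|^2\ge c'\sqrt\eta\qquad\text{for all }N\ge C\eta^{-3/2}\big(s+\log(1/\eta)\big).$$
*Two runs from $\Omega$ with independent batches satisfy $\mathbb E|\theta_n-\theta'_n|^2\le C\sqrt\eta$ for $n\ge C\eta^{-3/2}$.*

Thus extra precision buys at most a delay linear in the number of bits. It does not change the order of the eventual discrepancy.

### 5.2 An Expanding Quartic

Both theorems rest on one differential inequality. For a vector field $b$ and a positive definite matrix $\Sigma$, consider
$$dx=b(x)\,dt+\Sigma^{1/2}dW,\qquad dv=Db(x)v\,dt,\tag{2}$$
whose generator is
$$\mathcal G=b\cdot\nabla_x+(Db\,v)\cdot\nabla_v+\tfrac12\Sigma:\nabla_x^2 .$$

A *gauge* is a smooth function $\Psi$ on $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ such that $\Psi(x,tv)=\Psi(x,v)+\log t$ for $t>0$. We also require, on $|v|=1$, that its derivatives of orders one to three are bounded and that
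$$|\nabla_x\Psi|\le\frac C{1+|x|},\qquad-C\log(2+|x|)\le\Psi\le C .$$
A gauge is a position-dependent version of $\log|v|$.

**Proposition 5.3 (An Expanding Quartic).** *For every $d\ge230$ there are a homogeneous quartic polynomial $Q$ on $\mathbb R^d$, positive away from $0$, a positive definite $\Sigma$, a gauge $\Psi$ and $c>0$ such that, for $b=-\nabla Q$,*
$$\mathcal G\Psi\ge c(1+|x|^2)\quad\text{everywhere.}\tag{3}$$

The proof is in Appendix C. All but ten coordinates receive strong noise and move quickly. They act as the coefficients of a random cubic potential for the remaining ten, and ten dimensions are enough for such a potential to stretch perturbations.

## 6 Error Amplification in Simplified CNNs

We now take the one-layer network of Sun et al. on the pixel grid. An image $I:\mathbb Z^2\to\mathbb R$ has finite support, and the kernel $K$ lives on a $16\times16$ window $\mathcal W$. The network outputs the sigmoid of
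$$g_I(K)=\sum_{x\in\mathbb Z^2}\mathrm{sw}\Big(\sum_{p\in\mathcal W}K(p)I(x+p)\Big),\qquad\mathrm{sw}(t)=\frac t{1+e^{-\beta t}}.$$
A batch loss is the mean cross-entropy over the batch plus $\frac\alpha2|K|^2$. The next theorem is proved in Appendix E.

**Theorem 6.1 (Amplification in the One-Layer CNN).** *For every $\beta>0$ there are a finite list of equally sized batches of labelled images, a weight decay $\alpha>0$, a ball $\Omega$ of kernels, and $c,C,\eta_0>0$ with the following property. Let SGD draw uniformly from this list, with $K_0\in\Omega$ and $0<\eta\le\eta_0$. Then the iterates stay in $\Omega$, the two estimates of Theorem 5.2 hold, and*
$$c\,\eta^{3/2}\le\lambda\le C\eta^{3/2}.$$

The dataset and the weight decay are chosen once, before the learning rate. The center of $\Omega$ is a strict local minimizer at which the weight decay exactly cancels the Hessian of the data term.

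## 7 Conclusion

We found the worst-case order at which SGD amplifies a numerical perturbation at small learning rates. Under (A), it is $\eta^{4/3}$ for Lipschitz Hessians and nondegenerate noise. It is $\eta^{3/2}$ for star-convex losses with a Lipschitz third derivative. For star-convex losses of modulus $\alpha$, the corresponding stability conditions are $\eta\lesssim\alpha^3$ and $\eta\lesssim\alpha^2$, and neither exponent can be improved.

Our examples are built around degenerate or nearly degenerate minimizers. We do not claim that their mechanism explains the measurements on large networks. We also leave open the effect of momentum, and whether (N) can replace star-convexity in the $\eta^{3/2}$ bound.

## Appendix A. Extended Discussion

**What does linear stability analysis miss?** At the minimizer of (1), every batch has Hessian $\alpha I$. For $\alpha>0$ the amplifier is $1-\eta\alpha\in(0,1)$, so the linearization there is stable. However, when $\alpha\ll\eta^{1-2/k}$, the noise carries the iterates to distance about $\eta^{1/k}$. At that distance the weight decay no longer outweighs the negative curvature. The step-size condition is never violated.

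**Would the growth be visible in an experiment?** Sun et al. compare learning rates with $\eta N$ held fixed. Take the quartic with $\alpha=0$ and $\theta_0=0$. Appendix D.2 gives $\mathbb E\log\|J_N\|\le C(\eta N)\sqrt\eta$, which tends to zero under that protocol. Such an experiment would suggest a stable range of learning rates, although $\lambda>0$ at every small learning rate.

## Appendix B. Derivation of the Upper Bounds

In all appendices, $c$ and $C$ denote positive constants that may change from line to line.

### B.1 Reduction to Curvature

For a unit vector $v$ and a symmetric $H$ with $\|H\|\le G$, the inequality $\log t\le(t^2-1)/2$ gives
$$\log|v-\eta Hv|\le-\eta\,v\cdot Hv+\tfrac12G^2\eta^2.$$
Hence, for each basis vector $e_i$, the increments of $\log|J_ne_i|$ have conditional mean at most $-\eta\mu(\theta_n)+\frac12G^2\eta^2$. They are bounded because $\eta G\le1/2$. The largest of the $d$ martingale parts therefore has expectation $O(\sqrt N)$. Since $\|J_N\|\le\sqrt d\max_i|J_Ne_i|$,
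$$\lambda\le\eta\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E[-\mu(\theta_n)]+\tfrac12G^2\eta^2.\tag{4}$$

### B.2 The Star-Convex Case (Theorem 4.2)

Let $F(\theta)=L(\theta)-L(\theta^*)-\frac\alpha2|\theta-\theta^*|^2$. Condition (C$_\alpha$) says that $\nabla F\cdot(\theta-\theta^*)\ge F$. So $F(\theta^*+tv)/t$ is nondecreasing for $t>0$. Its limit at $0$ is zero, and hence $F\ge0$.

The conditional mean increment of $|\theta_n-\theta^*|^2$ is at most $-2\eta F(\theta_n)+\eta^2G^2$. The long-run average of $2\mathbb EF(\theta_n)$ is thus at most $\eta G^2$.

We now use a classical estimate for nonnegative functions (compare Fefferman and Phong, 1978). For a unit vector $e$ and $t>0$, condition (S$_k$) gives
$$0\le F(\theta+te)+F(\theta-te)\le2F(\theta)+t^2\partial_e^2F(\theta)+\rho t^k .$$
So $-\mu(\theta)\le-\alpha+2F(\theta)/t^2+\rho t^{k-2}$. Take $t=\eta^{1/k}$ and apply (4). ∎

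### B.3 The General Case (Theorem 4.1)

Constants here depend only on $G,\rho,\sigma$. Put $x=\eta^{-1/3}\theta$, $f(x)=L(\theta)/\eta$ and $h=\eta^{4/3}$. Then $\nabla^2f=\eta^{-1/3}\nabla^2L$ is $\rho$-Lipschitz in $x$. Given the past, the increment of $x_n$ has mean $-h\nabla f(x_n)$, length at most $G\sqrt h$, and covariance at least $\sigma^2hI$.

Let $\gamma\ge0$ be the negative part of the smallest eigenvalue of $\nabla^2f$, and let $\Gamma=1+\gamma$. Both are $\rho$-Lipschitz, and $h\gamma(x_n)\le G\eta\le1/2$. By (4), it suffices to bound the long-run average of $\mathbb E\Gamma(x_n)$ by a constant.

**Step 1: an envelope of the loss.** Define
$$P_y(x)=2\Gamma(y)|x-y|^2+2\rho|x-y|^3,\qquad\psi(x)=\min_y\{f(y)+P_y(x)\},$$
and put $D=f-\psi$. Then $D\ge0$ and $\psi\ge\inf f$. We claim that
$$\mathbb E[\psi(x_{n+1})-\psi(x_n)\mid x_n=x]\le h\Gamma(x)\,(C_1-D(x)).\tag{5}$$

Let $y$ be a minimizer for $x$. Put $r=|x-y|$ and $q=4\Gamma(y)+6\rho r$, so that $q\ge4\Gamma(x)$. We have $\nabla P_y(x)=q(x-y)$. For small $\eta$, we also have $\|\nabla^2P_y\|\le3q$ within distance $G\sqrt h$ of $x$. Using $y$ as a competitor at $x_{n+1}$ bounds the left side of (5) by
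$$hq\big(-\nabla f(x)\cdot(x-y)+\tfrac32G^2\big).$$
Taylor's formula and the identity $f(x)-f(y)=D(x)+P_y(x)$ give
$$\nabla f(x)\cdot(x-y)\ge f(x)-f(y)-\tfrac12(\gamma(y)+\rho r)r^2\ge D(x)+\rho r^3 .$$
The term $hq(\frac32G^2-\rho r^3)$ is positive only if $r\le C$, and in that case $q\le C\Gamma(x)$. This proves (5).

**Step 2: leaving a region of strong negative curvature.** We claim that there is a constant $K$ with the following property. If $\gamma_0=\gamma(x_0)\ge K$ and $D(x_0)\le C_1+1$, then some stopping time $\tau$ with $1\le\tau\le C/h$ satisfies
$$\mathbb E\sum_{n<\tau}h\Gamma(x_n)\,(C_1+1-D(x_n))\le0.\tag{6}$$

We will choose constants $T$, $R$ and $K$, in this order, with
$$K\ge2,\qquad\rho(R+1)\le\sqrt K,\qquad\rho R^2K^{-3/2}\le\sigma/16 .$$
Put $\delta=h\gamma_0$, $N_0=\lceil T/\delta\rceil$ and $r_n=|x_n-x_0|$. Let $\tau$ be the first $n$ with $\gamma_0r_n^2>R^2$, capped at $N_0$. Let $e$ be a unit eigenvector of $\nabla^2f(x_0)$ for the eigenvalue $-\gamma_0$.

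On the ball of radius $(R+1)/\sqrt{\gamma_0}$ about $x_0$, the Hessian is within $1$ of $\nabla^2f(x_0)$. So $\gamma_0\le\Gamma\le2\gamma_0$ and $\partial_e^2f\le0$ there. For $y$ in this ball and $\rho|x-y|\le1$, we also have $P_y(x)\le5\gamma_0|x-y|^2$.

*Early exit is unlikely.* For $n<\tau$, the definition of $\psi(x_0)$ gives $f(x_n)\ge f(x_0)-D(x_0)-5\gamma_0r_n^2$. Taylor's formula then gives
$$\nabla f(x_n)\cdot(x_n-x_0)\ge-D(x_0)-6\gamma_0r_n^2 .$$
So the conditional mean increment of $\gamma_0r_n^2$ is at most $\delta(C+12\gamma_0r_n^2)$. By Gronwall's and Markov's inequalities,
$$\mathbb P(\tau<N_0)\le Ce^{12T}/R^2.\tag{7}$$

*The gradient along $e$ grows.* Define
$$s_n=\sqrt{\gamma_0}\,e\cdot(x_n-x_0)-e\cdot\nabla f(x_0)/\sqrt{\gamma_0}.$$
For $n<\tau$ we have $-e\cdot\nabla f(x_n)/\sqrt{\gamma_0}=s_n+\epsilon_n$, where $|\epsilon_n|\le\rho R^2\gamma_0^{-3/2}\le\sigma/16$. Therefore
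$$s_{n+1}=(1+\delta)s_n+\delta\epsilon_n+w_n .$$
Here $w_n$ is the martingale increment of $s_n$, which is defined for all $n$. It has size at most $2G\sqrt\delta$ and conditional variance at least $\sigma^2\delta$.

Let $M_n=\sum_{j<n}(1+\delta)^{-j-1}w_j$. Solving the recursion gives
$$|(1+\delta)^{-n}s_n-s_0-M_n|\le\sigma/16\qquad(n\le\tau).$$
If $n\delta\ge1$, then $\mathbb EM_n^2\ge\sigma^2/4$. Azuma's inequality gives $\mathbb EM_n^4\le CG^4$. The Paley–Zygmund inequality, applied to $(s_0+M_n)^2$, now gives
$$\mathbb P(|s_0+M_n|\ge\sigma/4)\ge2p,$$
where $p>0$ depends only on $G$ and $\sigma$.

Choose $R$ so that (7) is at most $p$. For each $n$ with $1/\delta\le n<N_0$, the following then holds with probability at least $p$:
$$n<\tau\qquad\text{and}\qquad|e\cdot\nabla f(x_n)|/\sqrt{\gamma_0}\ge\sigma(1+\delta)^n/8 .$$

*This makes $D$ large.* For $n<\tau$, the competitors $y=x_n\pm e/\sqrt{\gamma_0}$ show that $D(x_n)\ge|e\cdot\nabla f(x_n)|/\sqrt{\gamma_0}-5$. Summing over $n$ and using $D\ge0$,
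$$\mathbb E\sum_{n<\tau}h\Gamma(x_n)D(x_n)\ge p\Big(\frac\sigma8(2^T-6)-5(T+1)\Big).$$
On the other hand, $\sum_{n<\tau}h\Gamma(x_n)\le2(T+1)$. A large $T$ gives (6).

**Step 3: summation.** Divide time into epochs. From a point covered by Step 2, run until $\tau$. From any other point, take one step. By (5) and (6), each epoch satisfies
$$\mathbb E\Big[\psi(x_\tau)-\psi(x_0)+\sum_{n<\tau}h\Gamma(x_n)\Big]\le(C_1+1)(K+1)\,h\,\mathbb E\tau .$$
Sum until the first end of an epoch at or after time $N$. Optional stopping gives
$$h\sum_{n<N}\mathbb E\Gamma(x_n)\le f(x_0)-\inf f+C(hN+1).$$
Divide by $hN$ and let $N\to\infty$. ∎

## Appendix C. Construction of the Quartic (Proposition 5.3)

A *stationary law* means a stationary probability law $\nu$ for the position together with the direction $v/|v|$. Its growth rate is $\lambda(\nu)=\int\mathcal G\log|v|\,d\nu$, where $\mathcal G$ is the generator in question. We use two standard facts.

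- **Echeverría's theorem** (Ethier and Kurtz, 1986, Theorem 4.9.17). For a stochastic differential equation with smooth coefficients, a probability measure $\nu$ with $\int\mathcal G\varphi\,d\nu=0$ for all $\varphi\in C_c^\infty$ is stationary.
- **Moment bounds.** Suppose that in (2), $\langle b(x),x\rangle\le-c|x|^4$ for some inner product. Itô's formula shows that solutions are global, with all moments bounded in time, and that stationary laws have all moments. If $b$ is polynomial, then $\int\mathcal G\varphi\,d\nu=0$ extends to smooth $\varphi(x,v/|v|)$ whose derivatives up to order two grow polynomially.

Let $m=d-10\ge220$. Choose nonzero cubic forms $p_1,\dots,p_m$ on $\mathbb R^{10}$ with
$$\sum_ip_i(y)p_i(y')=(y\cdot y')^3.\tag{8}$$
For $m=220$, take the suitably scaled cubic monomials. For larger $m$, split one of them into equal multiples.

The *lift* of a vector field $V$ on $\mathbb R^{10}$ is $V\cdot\nabla_y+(DV\,v)\cdot\nabla_v$. Let $X_i$ be the lift of $\nabla p_i$.

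### C.1 A Flow Driven by Random Cubic Forms

**Lemma C.1.** *Let $c_0>0$ and $a\in\mathbb R$. Consider the Stratonovich equation*
$$dy=\sum_i\nabla p_i(y)\circ dW_i+(c_0-a|y|^2)y\,dt$$
*and its linearization. Every stationary law with $\int|y|^2d\nu<\infty$ has $\lambda(\nu)>0$.*

*Proof.* The sets $\{y=0\}$ and $\{y\ne0\}$ are invariant. On the first, the growth rate is $c_0$. On the second, write $y=ru$ with $|u|=1$, and $v=r(zu+w)$ with $w\perp u$. Thus $z$ and $w$ are the variations of $\log r$ and $u$.

Let $F$ denote the differential $\sum_ip_i(u)\,dW_i$, and define $\nabla F$ and $\nabla^2F$ by differentiating the $p_i$. Choose an orthonormal frame with $u=e_1$ and $w=|w|e_2$. Differentiating (8) shows that
$$F,\qquad F_j\ (j\ge2),\qquad F_{22},\qquad F_{2j}\ (j\ge3)$$
are uncorrelated, with variances $1,3,12,6$ per unit time. Euler's identity gives $F_1=3F$ and $F_{12}=2F_2$.

With $a'=a-45$, the Itô equations are
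$$d\log r=3rF+(c_0-a'r^2)\,dt,\qquad du=r(\nabla F-3Fu)-\tfrac{27}2r^2u\,dt .$$
Their linearization is
$$dz=3r(zF+|w|F_2)-2a'r^2z\,dt,$$
$$dw=r\Big[-|w|F_2e_1+\big(zF_2+|w|(F_{22}-3F)\big)e_2+\sum_{j=3}^{10}(zF_j+|w|F_{2j})e_j\Big]-\tfrac{27}2r^2(w+2zu)\,dt .$$

Let $S=|w|^2+\tau z^2$, where $\tau>0$ is a constant. The drift of $S$ is
$$r^2\big[(45+27\tau)|w|^2+(27+\tau(9-4a'))z^2\big].$$
The quadratic variation of $S/2$ per unit time is
$$r^2\big[3(1+3\tau)^2z^2|w|^2+12|w|^4+9(\tau z^2-|w|^2)^2\big]\le r^2\big[3(1+3\tau)^2z^2S+21S^2\big].$$
So the drift of $\frac12\log S$ is at least
$$\frac{r^2}S\Big[\tfrac{45}2|w|^2+\big(\tfrac{21}2-O(\tau)\big)z^2\Big]-21r^2 .$$
For small $\tau$ the bracket is at least $\frac{45}2S$, and the drift is at least $\frac32r^2$.

The drifts and quadratic variation rates of $\log|v|$ and $\log S$ are $O(1+r^2)$, hence integrable. The difference $\log|v|-\frac12\log S$ is a function of $(y,v/|v|)$. Its increment over unit time is integrable, so it has mean zero by stationarity. Hence $\lambda(\nu)\ge\frac32\int r^2d\nu>0$ for laws on $\{y\ne0\}$. ∎

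### C.2 Replacing the White Noise by Fast Coordinates

For $x=(\xi,y)\in\mathbb R^m\times\mathbb R^{10}$, define the homogeneous cubic field $b$ by
$$b_{\xi_i}=-\varepsilon^{-2}\xi_i^3,\qquad b_y=\varepsilon^{-1}\sum_i\xi_i\nabla p_i(y)+(|\xi|^2-a|y|^2)y,\tag{9}$$
where $a,\varepsilon>0$. Let $\Sigma=\mathrm{diag}(2\varepsilon^{-2}I_m,\,2\varepsilon I_{10})$.

By Young's inequality, $\langle b(x),x\rangle_M\le-c|x|^4$ for the inner product with $|x|_M^2=M|\xi|^2+|y|^2$, when $M$ is large. The subspace $\mathcal Y=\{0\}\times\mathbb R^{10}$ is invariant under every $Db(x)$.

**Lemma C.2.** *Fix $a$ sufficiently large. For all sufficiently small $\varepsilon$, every stationary law of (2), (9) with $v\in\mathcal Y$ has a positive growth rate.*

*Proof.* We use the perturbed test function method of Papanicolaou et al. (1977). For $v\in\mathcal Y$ the generator is
$$\mathcal G=\varepsilon^{-2}\mathcal A+\varepsilon^{-1}\sum_i\xi_iX_i+Y_\xi+\varepsilon\Delta_y,\qquad\mathcal A=\sum_i(\partial_{\xi_i}^2-\xi_i^3\partial_{\xi_i}).$$
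Here $Y_\xi$ is the lift of $(|\xi|^2-a|y|^2)y$. The unique stationary law of $\mathcal A$ is $\pi\propto\exp(-\sum_i\xi_i^4/4)$.

Let $\chi$ be the odd function with
$$\chi'(t)=e^{t^4/4}\int_t^\infty ue^{-u^4/4}\,du .$$
It is increasing and bounded, since $0<\chi'(t)\le t^{-2}$. The functions $\chi_i=\chi(\xi_i)$ satisfy $\mathcal A\chi_i=-\xi_i$. For $\varphi=\varphi(y,v)$, put $\varphi_\varepsilon=\varphi+\varepsilon\sum_i\chi_iX_i\varphi$. The terms of order $1/\varepsilon$ cancel, and
$$\mathcal G\varphi_\varepsilon=\sum_{i,j}\chi_i\xi_jX_jX_i\varphi+Y_\xi\varphi+\varepsilon\Big(\sum_i\chi_iY_\xi X_i\varphi+\Delta_y\varphi_\varepsilon\Big).\tag{10}$$

*A uniform moment bound.* Write $r=|y|$ and $s=|\xi|$. Under a stationary law, set
$$U=\mathbb Er^4,\qquad V=\mathbb Es^4r^4,\qquad Z=a^2\varepsilon^2\,\mathbb Er^6 .$$
Take $a\ge9m$ and $\varepsilon$ small, with $a\varepsilon^2\le1$. In this part, $C$ is independent of $a$ and $\varepsilon$.

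By (8) and Euler's identity, $|y\cdot\sum_i\xi_i\nabla p_i|\le3sr^3$. Hence
$$\mathcal G(\varepsilon^2s^2r^4)\le\Big(2m-\frac{2s^4}m\Big)r^4+\big(12\varepsilon s^3r^5-4a\varepsilon^2s^2r^6\big)+4\varepsilon^2s^4r^4+48\varepsilon^3s^2r^2 .$$
The second parenthesis is at most $9s^4r^4/a$. The left side has mean zero, so $V\le C(1+U)$.

Next, $\mathbb E\,\mathcal Gr^4=0$ gives
$$Z\le\mathbb E\big[3(a\varepsilon r^3)(sr^2)+a\varepsilon^2s^2r^4+12a\varepsilon^3r^2\big]\le\tfrac12Z+C(1+U+V).$$
So $Z\le C(1+U)$. Finally, (10) with $\varphi=r^2$ gives
$$2aU\le C\,\mathbb E\big[sr^4+s^2r^2+\varepsilon s^2r^3+a\varepsilon r^5+1+r\big]\le C(1+U+V+Z)\le C(1+U).$$
For large $a$ this yields $U\le1$.

*The limit.* Suppose there are $\varepsilon\to0$ and stationary laws $\nu_\varepsilon$ with $\lambda(\nu_\varepsilon)\le0$. Their $\xi$-marginals equal $\pi$, and $U\le1$. So a subsequence converges weakly to a law $\nu$.

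Testing $\varepsilon^2\mathcal G$ on products $g(\xi)\varphi(y,v/|v|)$ of compactly supported functions gives $\int\varphi\,\mathcal Ag\,d\nu=0$. For $\varphi\ge0$, Echeverría's theorem shows that the $\xi$-marginal of $\varphi\nu$ is a multiple of $\pi$. Thus $\nu=\pi\otimes\nu_0$ for some $\nu_0$.

We have $\int\chi_i\xi_j\,d\pi=D_0\delta_{ij}$ with $D_0>0$. Passing to the limit in (10) shows that $\nu_0$ is stationary for
$$\mathcal G_0=D_0\sum_iX_i^2+\int Y_\xi\,d\pi .$$
After a constant change of time, this is the generator in Lemma C.1.

Now take $\varphi=\log|v|$. The correction $\varphi_\varepsilon-\varphi$ depends on $v$ only through its direction, so $\lambda(\nu_\varepsilon)=\int\mathcal G\varphi_\varepsilon\,d\nu_\varepsilon$. The first two terms of (10) are $O(sr^2+s^2+r^2)$, which is uniformly integrable. The remainder is $O(\varepsilon(s^2r+r^3))$. Hence $\lambda(\nu_\varepsilon)\to\lambda(\nu_0)>0$, a contradiction. ∎

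From now on, $a$ and $\varepsilon$ are fixed as in Lemma C.2.

### C.3 Arbitrary Perturbation Directions

The next argument adapts the nonrandom filtration of Furstenberg and Kifer (1983).

**Lemma C.3.** *Every stationary law of (2), (9) on $\mathbb R^d\times S^{d-1}$ has a positive growth rate.*

*Proof.* Write $v_t=\Phi_tv_0$. Let $E(x)$ be the linear space of vectors $v$ such that, starting from $x$,
$$\limsup_{t\to\infty}t^{-1}\log|\Phi_tv|\le0\quad\text{almost surely.}$$
If the lemma fails, ergodic decomposition and the ergodic theorem give a point with $E(x)\ne0$. Choose $x$ so that $E=E(x)$ has the largest possible dimension. The Markov property gives $\Phi_tE\subset E(x_t)$ almost surely, and maximality gives equality.

Fix an open ball containing $x$. On the event that the path stays in this ball until time $t$, we have $\|\Phi_t-I\|\le e^{Ct}-1$. By Girsanov's theorem, the law of $x_t$ on this event is equivalent to Lebesgue measure on the ball. So for almost every $x'$ in the ball, $E(x')$ is the image of $E$ under a matrix within $e^{Ct}-1$ of the identity.

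Let $t\to0$ along a sequence, and then enlarge the ball. This shows that $E(x')=E$ for almost every $x'\in\mathbb R^d$. Starting from such an $x'$, we have $\Phi_tE=E$ at all rational times, and so $Db(x')E\subset E$. By continuity this holds for every $x'$.

We next show that $E\cap\mathcal Y\ne0$. The matrix $Db(e_i,0)$ equals $-3\varepsilon^{-2}$ on the $\xi_i$-axis, $0$ on the other $\xi$-axes, and $1$ on $\mathcal Y$. Its spectral projections preserve $E$. So either $E\cap\mathcal Y\ne0$ or $E$ contains some $(e_i,0)$. In the second case $E$ contains
$$Db(0,y)(e_i,0)=(0,\varepsilon^{-1}\nabla p_i(y)),$$
which is nonzero for some $y$.

Now start from $x$ and a unit vector in $E\cap\mathcal Y$. The time-averaged laws have bounded moments, and a subsequence converges to a stationary law with $v\in\mathcal Y$. By Lemma C.2, $t^{-1}\mathbb E\log|v_t|$ has a positive limit along this subsequence. But $t^{-1}\log|v_t|$ is bounded in $L^2$ and has a nonpositive upper limit almost surely. This is a contradiction. ∎

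### C.4 From Stationary Laws to a Gauge

Corrected logarithms of the distance between two trajectories are a standard tool for stochastic flows (Baxendale and Stroock, 1988). We obtain one by duality.

Put $\Psi_0=\log|v|-\kappa\log(1+|x|_M^2)$ and $q=\mathcal G\Psi_0/(1+|x|^2)$. The function $q$ is bounded on $\mathbb R^d\times S^{d-1}$. For large $\kappa$, it is at least $1$ outside a compact set. We claim that some $\varphi\in C_c^\infty(\mathbb R^d\times S^{d-1})$ satisfies
$$\inf\Big(q+\frac{\mathcal G\varphi}{1+|x|^2}\Big)>0 .$$

Suppose not. Then this affine space of functions misses the open convex cone of bounded continuous functions with positive infimum. The Hahn–Banach theorem gives a positive functional $\Lambda$ with
$$\Lambda(1)=1,\qquad\Lambda(q)\le0,\qquad\Lambda\Big(\frac{\mathcal G\varphi}{1+|x|^2}\Big)=0\quad\text{for all }\varphi .$$
Let $\hat\nu$ be the measure representing $\Lambda$ on compactly supported functions. Its mass $|\hat\nu|$ is at most $1$. Applying $\Lambda$ to cutoffs of $q$, and using $q\ge1$ near infinity, gives
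$$0\ge\Lambda(q)\ge\int q\,d\hat\nu+1-|\hat\nu| .$$
So $\hat\nu\ne0$ and $\int q\,d\hat\nu\le0$.

The probability measure $\nu\propto\hat\nu/(1+|x|^2)$ is stationary by Echeverría's theorem. It has $\lambda(\nu)=\int\mathcal G\Psi_0\,d\nu\le0$, contrary to Lemma C.3. This proves the claim. Hence $\Psi=\Psi_0+\varphi(x,v/|v|)$ is a gauge that satisfies (3) for the field (9).

### C.5 Making the Drift a Gradient

For $A>0$, let
$$Q_A(\xi,y)=\frac A{4\varepsilon^2}\sum_i\xi_i^4-\frac1\varepsilon\sum_i\xi_ip_i(y)-\frac12|\xi|^2|y|^2+\frac a4|y|^4 .$$
The field $b_A=-(A^{-1}\nabla_\xi Q_A,\nabla_yQ_A)$ differs from (9) by $A^{-1}$ times a fixed homogeneous cubic field. By the bounds on a gauge, this changes $\mathcal G\Psi$ by $O((1+|x|^2)/A)$.

Fix $A$ so large that (3) persists and $Q_A$ is positive away from $0$. In the coordinates $(\sqrt A\,\xi,y)$, the field $b_A$ is the negative Euclidean gradient of $Q_A$. This linear change, applied to both $x$ and $v$, preserves the class of gauges and the positive definiteness of $\Sigma$. Proposition 5.3 follows. ∎

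## Appendix D. Derivation of the Lower Bounds

Fix $Q,\Sigma,\Psi$ from Proposition 5.3. Let $\zeta$ be uniform on the $2d$ vectors $\pm\sqrt d\,\Sigma^{1/2}e_j$. It has mean zero and covariance $\Sigma$.

### D.1 One Step of the Scheme

Consider a step
$$x^+=x-\sqrt h\,\zeta-hu,\qquad v^+=v-hHv,$$
where $u$ and $H$ may depend on $\zeta$. Suppose that $\sqrt h(1+|u|+\|H\|)\le\epsilon\le C$ and that $h$ is small. Then every gauge satisfies
$$\mathbb E\Psi(x^+,v^+)-\Psi(x,v)=h\Big[-\mathbb Eu\cdot\nabla_x\Psi-\mathbb EHv\cdot\nabla_v\Psi+\tfrac12\Sigma:\nabla_x^2\Psi+O(\epsilon)\Big].\tag{11}$$

To see this, scale $v$ to unit length and apply Taylor's formula. The whole increment is $O(\sqrt h)$, so the third-order remainder is $O(h^{3/2})$. The second-order terms that involve $u$ or $H$ are $O(h\epsilon)$.

### D.2 The Quartic (Theorem 5.1 for $k=4$, and Theorem 5.2)

Take $f_4=Q$. Conditions (S$_4$) and (N) are immediate, and (C$_\alpha$) follows from $\theta\cdot\nabla Q=4Q\ge Q$. Let $\Omega$ be a closed ball about $0$, so large that $2Q(\theta)>|\zeta||\theta|$ on its boundary for every $\zeta$.

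For use in Appendix E, we also allow each loss (1) to contain a remainder $R_\zeta$ with
$$\nabla R_\zeta(0)=0,\qquad\|\nabla^2R_\zeta(\theta)\|\le\delta|\theta|^2\quad\text{on }\Omega,\tag{12}$$
where $\delta$ is a small constant. Near $\partial\Omega$, the quantity $\theta\cdot\nabla\ell_\zeta\ge2Q-|\zeta||\theta|$ is uniformly positive. Steps have length $O(\eta)$. So $\Omega$ is invariant for small $\eta$, and the losses (1) satisfy (A).

Put $x=\eta^{-1/4}\theta$ and $h=\eta^{3/2}$, and assume $\alpha\le\delta\sqrt\eta$. The update has the form in D.1, with
$$|u-\nabla Q(x)|\le\delta(|x|+|x|^3),\qquad|x|\le C\eta^{-1/4}.$$

**Infinitesimal perturbations.** For $v_n=J_nv_0$ we have $H=\eta^{-1/2}\nabla^2\ell_\zeta(\theta)$, so $\|H-\nabla^2Q(x)\|\le\delta(1+|x|^2)$. We may take $\epsilon=C\sqrt\eta\,(1+|x|^2)$ in (11). By (3), the conditional mean increment of $\Psi(x_n,v_n)$ is at least
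$$h\,(c-C\delta-C\sqrt\eta)(1+|x_n|^2).$$
This is at least $ch/2$ for small $\delta$ and $\eta$. Since $\Psi\le\log|v|+C$, we obtain $\lambda\ge c\eta^{3/2}/2$.

**Finite perturbations.** Let $z_n=x_n'-x_n$. Then $z^+=z-hHz$, where $H$ is now the average of $\eta^{-1/2}\nabla^2\ell_\zeta$ over the segment between the two runs. Since $h\|H\|\le1/2$, the vector $z_n$ never vanishes. Moreover,
$$\|H-\nabla^2Q(x)\|\le2\delta(1+|x|^2)+C(|x||z|+|z|^2).$$
Apply (11) with $v=z$ and $\epsilon=C\sqrt\eta\,(1+|x|^2+|z|^2)$. After Young's inequality, the conditional mean increment of $\Psi(x_n,z_n)$ is at least $h(c-C|z_n|^2)$.

The bounds on a gauge give $\Psi(x_N,z_N)-\Psi(x_0,z_0)\le C(s+\log(1/\eta))$. Summing the increments,
$$\frac CN\sum_{n<N}\mathbb E|z_n|^2\ge c-\frac{C(s+\log(1/\eta))}{hN}.$$
Since $|\theta_n-\theta_n'|^2=\sqrt\eta\,|z_n|^2$, this is the first estimate of Theorem 5.2.

**Size of the iterates.** Let $m_n=\mathbb E|\theta_n|^2$. We have $\theta\cdot\nabla L\ge c|\theta|^4$ on $\Omega$, so Jensen's inequality gives
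$$m_{n+1}\le m_n-c\eta m_n^2+G^2\eta^2 .$$
While $m_n\ge G\sqrt{2\eta/c}$, the reciprocal $1/m_n$ increases by at least $c\eta/2$ per step. Once $m_n$ is below this level, it never exceeds it by more than $G^2\eta^2$. Hence $m_n\le C\sqrt\eta$ for $n\ge C\eta^{-3/2}$, and for all $n$ if $\theta_0=0$. This gives the second estimate of Theorem 5.2.

When $\alpha=0$ we also have $\|\nabla^2\ell_\zeta\|\le C|\theta|^2$. Therefore
$$\mathbb E\log\|J_N\|\le C\eta\sum_{n<N}m_n,\qquad\text{and so}\qquad\lambda\le C\eta^{3/2}.\tag{13}$$
∎

### D.3 The Lipschitz-Hessian Example (Theorem 5.1 for $k=3$)

We repeat the quartic at a geometric sequence of scales, so that the result grows cubically.

**The loss.** Let $T$ be large. Choose a smooth periodic function $\phi:\mathbb R\to[0,\frac12]$ that has mean $\frac14$ and vanishes on $[-\log T,\log T]$. Write its period as $4\log R$. Define
$$\omega(t)=\exp\Big(-\int_0^{\log t}\phi\Big),\qquad f(x)=\int_0^{Q(x)}\omega(t)\,dt .$$
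Then $\omega=1$ on $[1/T,T]$, the function $\sqrt t\,\omega(t)$ is nondecreasing, and $|t\omega'|\le\omega/2$.

We also have $\omega(R^4t)=\omega(t)/R$, so $f(Rx)=R^3f(x)$. As $f$ is smooth away from $0$, its derivatives of order $j\le3$ are $O(|x|^{3-j})$. Hence $f$ is $C^2$ with a Lipschitz Hessian.

Below, $\omega$ stands for $\omega(Q(x))$. Monotonicity of $\sqrt t\,\omega(t)$ gives $f\le2Q\omega\le x\cdot\nabla f$, so $f$ is star-convex.

**Its gauge.** Let $\mathcal G_f$ be the generator for the drift $-\nabla f=-\omega\nabla Q$. With constants independent of $T$, we have $\|\nabla^2f\|\le C\omega|x|^2$, and there are three regions.

- If $Q<1/T$, then $|x|^2$ and $\omega|x|^2$ are $O(T^{-1/2})$. So (3) gives $\mathcal G_f\Psi\ge c-CT^{-1/2}$.
- If $1/T\le Q\le T$, then $\mathcal G_f\Psi=\mathcal G\Psi\ge c$.
- If $Q>T$, then $\mathcal G_f\Psi\ge-C\omega|x|^2-C$, and $\omega|x|^2\ge c\sqrt T$.

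Put $\Psi'=\Psi-\kappa\log(1+|x|^2/\sqrt T)$, which is again a gauge. The new term adds at least
$$\kappa\Big(\frac{8\omega Q}{\sqrt T+|x|^2}-\frac C{\sqrt T}\Big)\ge\kappa\Big(c\,\omega|x|^2\,\mathbf 1_{Q>T}-\frac C{\sqrt T}\Big)$$
to the drift. Choose $\kappa$ large and then $T$ large. This gives $\mathcal G_f\Psi'\ge c$ where $Q\le T$, and $\mathcal G_f\Psi'\ge\frac12\omega|x|^2$ where $Q>T$.

Now fix $T$. Scale invariance gives $\omega|x|^2\ge c|x|$, so
$$\mathcal G_f\Psi'\ge c(1+|x|).\tag{14}$$
By the bounds on a gauge, there is $\delta>0$ such that (14) persists, with a smaller $c$, under two changes. We may multiply $\Sigma$ by any $t\in[1,1+\delta]$, and add $-\bar\alpha x$ to the drift for any $\bar\alpha\in[0,\delta]$.

**Covering all learning rates.** Choose $J$ with $(1+\delta)^J\ge R^3$. Write $\theta=(\theta^0,\dots,\theta^J)$ and set $f_3(\theta)=\sum_if(\theta^i)$. In block $i$ use the noise $(1+\delta)^{i/2}\zeta^i$, where the $\zeta^i$ are independent copies of $\zeta$.

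Conditions (S$_3$), (N) and (C$_\alpha$) hold. Since $\theta\cdot\nabla f_3\ge c|\theta|^3$, a large ball is invariant for small $\eta$, as in D.2. So (A) holds too.

Given $\eta$, choose the integer $j$ with $R^{-3}<\eta R^{3j}\le1$. Then choose $i\le J$ with $t=(1+\delta)^i\eta R^{3j}\in[1,1+\delta]$. The variable $x=R^j\theta^i$ evolves by
$$x^+=x-\sqrt{ht}\,\zeta^i-h(\nabla f(x)+\bar\alpha x),\qquad h=\eta R^{-j},\quad\bar\alpha=\alpha R^j .$$
Here $h=\Theta(\eta^{4/3})$ and $|x|\le C\eta^{-1/3}$. If $\alpha\le\delta\eta^{1/3}$, then $\bar\alpha\le\delta$.

Apply (11) to $\Psi'$, with covariance $t\Sigma$ and $\epsilon=C\eta^{1/3}(1+|x|)$. By (14), the conditional mean increment of $\Psi'$ is at least $ch$ for small $\eta$. The matrix $J_N$ is block diagonal, so $\lambda\ge ch\ge c\eta^{4/3}$. ∎

## Appendix E. Realization in the One-Layer CNN (Theorem 6.1)

Let $K^*$ be the kernel with all entries equal to $1$. The *jet* of a function of $K$ is its Taylor polynomial of degree four at $K^*$, modulo constants. Let $\mathcal V$ be the space of jets.

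The cross-entropy of an image is $\log(1+e^{\pm g_I})$, with the sign set by its label. The two possible losses differ by $g_I$. Let $\mathcal S\subset\mathcal V$ be the set of jets of finite sums of such losses. We show that $\mathcal S=\mathcal V$.

**Step 1: no differential identities.** We claim that if a polynomial $P$ satisfies $P(\partial_K)g_I(K^*)=0$ for all $I$ supported in $\mathcal W$, then $P=0$.

Let $P_j$ be the homogeneous parts of $P$. Let $I_x$ be the patch $(I(x+p))_{p\in\mathcal W}$, and let $t_x(I)$ be the sum of its entries. The identity reads
$$\sum_x\sum_jP_j(I_x)\,\mathrm{sw}^{(j)}(t_x(I))=0,$$
and it extends meromorphically to complex $I$. The form $t_0$ is the sum of all pixels. Every other $t_x$ is a sum over a proper subset, so it is zero or linearly independent of $t_0$.

Suppose $P\ne0$, and let $P_j$ be its highest nonzero part. The function $\mathrm{sw}$ has infinitely many simple poles. For one of them, say $t^*$, the polynomial $P_j$ does not vanish identically on the hyperplane $t_0=t^*$. At a generic point of that hyperplane, $P_j(I)\ne0$ and no other $t_x(I)$ is a pole. The sum then has a pole of order $j+1$ there, a contradiction.

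**Step 2: $\mathcal S$ contains a ball.** For each label, consider the map from images supported in $\mathcal W$ to the jet of the loss. Suppose a linear functional annihilates the ranges of the derivatives of both maps at all points. Then it annihilates both maps, because they vanish at $I=0$. So it annihilates every $g_I$, and it is zero by Step 1.

Finitely many of these ranges therefore span $\mathcal V$. The sum of the corresponding maps is a submersion at the corresponding tuple of images. So $\mathcal S$ contains a ball $B(p_0,r_0)$, realized with a fixed number of images from a compact set.

**Step 3: $\mathcal S$ lies in no half-space through $0$.** Suppose a linear functional $\Lambda$ is nonnegative on $\mathcal S$. Placing images far apart in one larger image adds their functions $g_I$, because $\mathrm{sw}(0)=0$. If $\pm g_I(K^*)>0$, then
$$n^{-1}\log(1+e^{\pm ng_I})\to\pm g_I\quad\text{in }C^4\text{ near }K^*.$$
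It follows that $g_I(K^*)\,\Lambda g_I\ge0$ for every $I$.

The pairs $(g_I(K^*),\Lambda g_I)$ are closed under addition. So they generate a convex cone inside $\{(u,v):uv\ge0\}$. Single-pixel images give both signs of $u$, and a convex cone with these properties is a line $v=cu$. Thus $\Lambda g_I=c\,g_I(K^*)$ for all $I$. By Step 1, $\Lambda$ is $c$ times evaluation at $K^*$. Since $\Lambda$ annihilates constants, $\Lambda=0$.

**Step 4: every jet is attained.** By Step 3, $-p_0=\sum_it_is_i$ for some $t_i\ge0$ and $s_i\in\mathcal S$. For every $n$, the set $\mathcal S$ contains
$$B(np_0,nr_0)+\sum_i\lceil nt_i\rceil s_i .$$
This is a ball of radius $nr_0$ whose center stays bounded. Hence any bounded set of jets is realized with a fixed number of images from a fixed compact set.

**Step 5: the dataset.** Take $Q$, $\zeta$ and the ball of Appendix D.2, with $d=256$. For $t\in(0,1]$ and each value of $\zeta$, choose a batch whose summed cross-entropy has the jet of
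$$Q(K-K^*)+t^3\zeta\cdot(K-K^*)-\tfrac12|K|^2 .$$
By Step 4, all these batches can have the same size $n_0$, and their losses have fifth derivatives bounded near $K^*$ uniformly in $t$.

Set the weight decay to $1/n_0$ and write $K=K^*+t\theta$. Up to a constant, the batch loss is
$$\frac{t^4}{n_0}\big[Q(\theta)+\zeta\cdot\theta+R_\zeta(\theta)\big],\qquad\nabla R_\zeta(0)=0,\quad\|\nabla^2R_\zeta(\theta)\|\le Ct|\theta|^3 .$$
Fix $t$ so small that (12) holds. SGD in $K$ with learning rate $\eta$ is SGD in $\theta$ on the bracketed losses, with learning rate $\eta t^2/n_0$. All assertions now follow from Appendix D.2 with $\alpha=0$, including (13). ∎
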